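# Optimal Circular Clustering in O(N log K) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Circular clustering divides $N$ points on a circle into $K$ arcs with the least within-cluster sum of squared distances. Debnath and Song solved it exactly in $O(KN\log^2 N)$ time. A recent algorithm of Chi and Lian, combined with a classical search over starting positions, lowers this to $O(N\log N)$. That search costs a factor $\log N$ even when the data are sorted and $K$ is constant. We give a deterministic exact algorithm that takes $O(N\log K)$ time for all $2\le K\le N$, for unweighted points and unit-cost real arithmetic. Sorted input requires only arithmetic and comparisons. The same bound holds for unsorted input if the floor of a number of size $O(N^3)$ can be taken in constant time. The runtime is therefore linear for fixed $K$, is $o(N\log N)$ whenever $K=N^{o(1)}$, and matches the previous bound for $K=N^{\Omega(1)}$. The algorithm works on successively finer grids, of which only the last $O(\log K)$ are expensive, until the remaining candidates form planar graphs.

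**Index Terms**—Circular Clustering, K-Means, Monge Property, Scaling, Planar Shortest Paths.

## 1 Introduction

Positions on a bacterial or mitochondrial genome, compass directions, and times of day all lie on a circle. Such data sets often have many points and few clusters. The dependence of the runtime on $N$ when $K$ is much smaller than $N$ is thus of particular interest.

Once one cluster border is known, circular clustering becomes $K$-means on a line. The difficulty is to find that border. Debnath and Song [1, Theorem 3] search all $N$ choices in $O(KN\log^2N)$ time with their FOCC algorithm. Chi and Lian [2] recently solved the problem on a sorted line in $O(N\log K)$ time. A halving method developed for inscribed polygons [3], [4] converts a solution with one prescribed border into a global optimum in $O(N\log(2N/K))$ further time. The two bounds add up to $O(N\log N)$, however small $K$ is.

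We present a multiscale optimal circular clustering (MOCC) algorithm that avoids this loss. It relies on a balance between two effects. If few cells of a grid are occupied, dynamic programming on that grid is cheap. If many cells are occupied, some cluster can be split at a large gain, which forces the optimal cluster means apart. After $O(\log K)$ more refinements, the grid error is then smaller than the penalty for crossing an optimal solution. The candidates that remain can be drawn without crossings, and a planar shortest-path algorithm finishes the computation exactly.

Our contributions, all for unweighted points and unit-cost real arithmetic, are these:

- Sorted circular data can be clustered optimally in deterministic $O(N\log K)$ time for every $2\le K\le N$ (Theorems 1 and 2).
- With a floor operation on numbers up to $3N^3$, the same bound holds for unsorted data (Theorem 2).
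- With that floor operation, exact $K$-means on a line also takes $O(N\log K)$ time on unsorted data (Corollary 2).

Section 2 reviews earlier work. Section 3 describes the algorithm, proves its optimality, and bounds its runtime. Section 4 compares the bounds and derives two corollaries. Sections 5 and 6 discuss limitations and conclude.

## 2 Related Work

On a sorted line, $K$-means is a shortest $K$-link path problem with Monge weights. The SMAWK matrix search [4] solves it in $O(KN)$ time [5], and parametric search is faster for large $K$ [6], [7]. Grønlund et al. [8] survey these methods. Chi and Lian [2] reach $O(N\log K)$ for sorted input and $O(N\log N)$ for unsorted input.

The closest cyclic problem is to inscribe a $K$-gon of maximum perimeter in a convex polygon. Boyce et al. [3] showed that a global optimum interlaces an optimum through a fixed vertex, and they introduced the halving search. Aggarwal et al. [4] accelerated it, and Chi and Lian [2, Corollary 6.2] deduced an $O(N\log N)$ bound. Their argument carries over to circular clustering, so we regard $O(N\log N)$ as the bound to beat. For $K=1$, linear time is known on sorted data [9]. The unsorted case $K=1$ is a nearest-point problem in the lattice $A^*_{N-1}$, which bucketing solves in linear time [10].

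Several of our ingredients have precedents. Rounding centers to a grid is standard in approximate clustering, and refining a coarse solution is the principle of scaling algorithms [11]. Hartigan's single-point exchange is known to force a margin between clusters [12]. Confining a search between two computed solutions is the bracket idea of [1], [3]. Our planar step uses breadth-first slabs as in [13] and a cut along a short path as in [14], [15]. What we add is a way to keep brackets valid and nearly disjoint when their boundaries are only approximately optimal, together with an analysis showing that the problem becomes planar after $O(N\log K)$ work.

## 3 Methods

We count each arithmetic operation and comparison on reals as one step, as do [1] and [2]. Besides linear-time selection and radix sort, we use three known results.

**Fact 1** ([4]). Call a matrix $A$ Monge if $A_{ij}+A_{i'j'}\le A_{ij'}+A_{i'j}$ for $i<i'$ and $j<j'$. Given constant-time access to the entries, all row minima or all column minima of an $m\times m'$ Monge matrix can be found in $O(m+m')$ time.

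**Fact 2** ([2, Corollary 6.1]). An optimal partition of $N$ sorted reals into $K$ consecutive clusters can be found deterministically in $O(N\log(\kappa+2))$ time, where $\kappa=\min(K-1,N-K)$.

**Fact 3** ([16, Theorem 5.1]). Let a plane digraph with $n$ vertices and nonnegative weights have $f$ vertices on its outer face. After $O(n\log f)$ preprocessing time, the distance from any vertex of that face to any other vertex can be reported in $O(\log f)$ time.

### 3.1 Notation

The case $K=N$ is trivial, so let $2\le K<N$. The points have coordinates in $[0,L)$, where $L$ is the circumference. In sorted order they are $x_1\le\dots\le x_N$, extended by $x_{i+N}=x_i+L$. Repeated points are allowed.

**Clusterings.** *Border* $i$ lies between $x_i$ and $x_{i+1}$, and its *gap* is $x_{i+1}-x_i$. Let $g$ be the $(K+1)$-th largest of the $N$ gaps. For $i\le j$, let $w(i,j)$ be the sum of squared distances of $x_{i+1},\dots,x_j$ from their mean, with $w(i,i)=0$. Prefix sums give each value in constant time. A *clustering* is a strictly increasing sequence of borders with $b_{k+K}=b_k+N$. Its cost is $\sum_{k=1}^K w(b_{k-1},b_k)$. This is the objective of [1].

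**Paths.** The *anchor* $a$ is a cheapest clustering with $a_0=0$. *Layer* $k$ is the set of borders $V_k=[a_k,a_{k+1}]$. For $i,j\in V_0$, a *path from $i$ to $j$* is a sequence $(p_0,\dots,p_K)$ with $p_k\in V_k$, $p_0=i$ and $p_K=j+N$. Its cost is $\sum_k w(p_{k-1},p_k)$. It is a *cycle* if $i=j$, and we extend cycles periodically. Let $M(i,j)$ be the least cost of a path from $i$ to $j$. The *excess* of such a path is its cost minus $M(i,j)$. For $i\le j$, put
$$D(i,j)=M(i,j)+M(j,i)-M(i,i)-M(j,j).$$

**Sweeps.** Suppose we are given a nonempty subset of each layer and initial values on the first subset. A *sweep* computes, layer by layer, the least total cost of reaching each border within these subsets. By Fact 1 and Lemma 1 below, it takes time linear in their total size. A sweep may also run backward or start from another layer.

**Grids.** At *level* $t\ge0$, the line is divided into cells $[mh_t,(m+1)h_t)$, $m\in\mathbb Z$. We use the following quantities.

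- $h_t=L/2^t$ is the cell width, and $\delta_t=2Nh_t^2$ is the error allowance.
- $n_t$ is the number of occupied cells in $[0,L)$.
- $S_t$ consists of the anchor borders and all borders $i$ with $x_i$ and $x_{i+1}$ in different cells. Thus $S_t\subseteq S_{t+1}$.
- $\lambda_t$ is the largest of $g^2/2$ and the numbers $\lfloor n_\tau/(3K)\rfloor^3h_\tau^2/4$ for $\tau\le t$.

**Fences and brackets.** A *level-$t$ fencing* consists of *posts* $0=s_0<\dots<s_q=a_1$ in $S_t$ and, through each post $s_r$, a cycle $c^r$ called its *fence*. Each fence has all its borders in $S_t$ and has excess at most $\delta_t$. We also require:

- **(F1)** Each interval $[s_r,s_{r+1}]$ has no border of $S_t$ in its interior, or satisfies $D(s_r,s_{r+1})\le6\delta_t$.
- **(F2)** $D(s_r,s_{r+2})>2\delta_t$ for $0\le r\le q-2$.

For $0\le r\le q$, the *bracket* $B_r$ keeps from each layer $V_k$ the borders $v$ with $c^{r-2}_k\le v\le c^{r+6}_k$. A bound is omitted if its fence does not exist.

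### 3.2 The MOCC algorithm

Algorithm 1 takes sorted data. It computes the anchor, refines a fencing until the error is small enough, and then solves one planar problem in each remaining interval.

**Algorithm 1: MOCC**

1. Rotate and renumber the data so that $x_1=0$ and border $0$ has a largest gap. Compute $g$, and compute the anchor by Fact 2.
2. If the gap of border $0$ exceeds $2N^2g$, return the anchor.
3. Set $t=0$. Take the posts $0$ and $a_1$, with fences $(a_0,\dots,a_K)$ and $(a_1,\dots,a_{K+1})$.
4. While $18\delta_t\ge\lambda_t/N^2$, build $S_{t+1}$, call Refine, and increase $t$ by one. Let $T$ be the final level and put $\Delta=6\delta_T$.
5. For each post $s_r$, sweep $B_r$ to find a cheapest cycle through $s_r$.
6. For each interval $[s_r,s_{r+1}]$ with a border of $S_T$ in its interior, call Build-Ring and then Solve-Ring.
7. Return the cheapest cycle found in steps 5 and 6.

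Algorithm 2 advances the fencing by one level. It first splits intervals to restore (F1) and then removes posts to restore (F2). Here $\widetilde M_r(i,j)$ is the least cost of a path from $i$ to $j$ that uses only borders of $S_{t+1}$ within the old bracket $B_r$. One sweep gives it for a fixed $i$ and all $j$. Define $\widetilde D_r$ from $\widetilde M_r$ as $D$ is defined from $M$.

**Algorithm 2: Refine** (with $\delta=\delta_{t+1}$)

1. Make every old post a candidate. For each old interval $I=[s_r,s_{r+1}]$, do one of the following.
   - If $I$ has no border of $S_t$ in its interior, make all of $I\cap S_{t+1}$ candidates.
   - Otherwise compute $\widetilde G(j)=\widetilde M_r(s_r,j)-\widetilde M_r(s_{r+1},j)$ on $I\cap S_{t+1}$, and set $j=s_r$. While there is a border $j'>j$ in this set with $\widetilde G(j')>\widetilde G(j)+3\delta$, take the first one, make it and its predecessor in $S_{t+1}$ candidates, and set $j=j'$.
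2. Keep $0$ and $a_1$, and examine each other candidate $j$ in increasing order. Let $i$ be the last kept candidate before $j$, let $l$ be the next candidate after $j$, and let $r$ be maximal with $s_r\le i$. Keep $j$ if and only if $\widetilde D_r(i,l)>4\delta$.
3. The kept candidates are the new posts. The fence of a new post $s$ is a cycle attaining $\widetilde M_r(s,s)$, where $r$ is maximal with $s_r\le s$.

Algorithm 3 selects a linear number of arcs between consecutive layers. It uses all borders of a bracket, and its sweeps are exact.

**Algorithm 3: Build-Ring** (for $I=[s,s']=[s_r,s_{r+1}]$)

1. Work in $B_r$, with layer $0$ restricted to $I$ and layer $K$ to $I+N$. Compute $\alpha(i)=M(s,s')-M(i,s')$ and $\beta(j)=-M(s,j)$ for $i,j\in I$. The *slack* of a path from $i$ to $j$ is its cost plus $\alpha(i)+\beta(j)$.
2. Sweep forward from $\alpha$ and backward from $\beta$, obtaining values $F_k$ and $R_k$ on layer $k$. The least slack of a path with $p_{k-1}=u$ and $p_k=v$ is
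$$e_k(u,v)=F_{k-1}(u)+w(u,v)+R_k(v).$$
Call a border $v$ of layer $k$ *live* if $F_k(v)+R_k(v)\le\Delta$.
3. For each $k=1,\dots,K$, regard the live borders of layers $k-1$ and $k$ as rows and columns. The backward sweep gives each row $u$ a column $\sigma(u)$ with $e_k(u,\sigma(u))\le\Delta$. Walk from the first row and column to the last row and column. At $(u,v)$, move to the next column $v^+$ if it exists and at least one of the following holds:
   - $u$ is the last row;
   - $v^+\le\sigma(u)$;
   - $e_k(u,v^+)\le2\Delta$.

   Otherwise move to the next row.
4. Take the live borders of each layer as vertices. For each visited pair $(u,v)$, create an arc of weight $w(u,v)$. Identify layer $K$ with layer $0$, and call the resulting digraph the *ring*.

Draw the $j$-th vertex of layer $k$ at radius $j$ and angle $2\pi k/K$, and draw the arcs linearly in polar coordinates. Each walk is monotone and visits every row and column. Hence no two arcs cross, and the ring is connected as an undirected graph.

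**Algorithm 4: Solve-Ring**

1. Ignoring directions, run a breadth-first search from the innermost vertex of layer $0$. Let $Q$ be the tree path to the outermost vertex of layer $0$. For $j\ge0$, *slab* $j$ is the subgraph induced by the vertices of depth in $[jK,(j+2)K)$. Skip slabs that miss a layer.
2. In a slab with fewer than $K^3$ vertices, use halving, allowing every pair of its vertices in consecutive layers as an arc. Take its smallest layer as the set of starts, and find a cheapest cycle through the median start. Recurse on the smaller starts using only borders weakly below that cycle, and on the larger starts using only borders weakly above it.
3. For the other slabs, extend $Q$ radially to the origin and to infinity, and slit the plane along this curve. This doubles the vertices and arcs of $Q$. In each slit slab, use Fact 3 to compute the distances between distinct copies of vertices of $Q$. Treat these distances as arcs and identify the two copies of each vertex. By the Floyd–Warshall algorithm, find a vertex on a lightest nonempty closed walk. Sweep the vertices of the slab to find a cheapest cycle through that vertex.
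4. Return the cheapest cycle found.

For unsorted input, Algorithm 5 first produces an equivalent sorted instance. It is the only place where the floor is used. The *extent* of a group of points is its maximum minus its minimum.

**Algorithm 5: Presort**

1. If $N<4K$, sort and stop. Otherwise put $z=N/(2K)$, and split the points by rank into $2K$ active groups of size $\lfloor z\rfloor$ or $\lceil z\rceil$. Keep all groups in rank order throughout.
2. While $z\ge2$, retire the $K$ active groups of smallest extent, split each other active group at its median, and halve $z$. At the end, split the active groups into single points.
3. Let $\rho$ be the largest extent of any group. If $\rho=0$, the data are sorted, so stop. Otherwise put $\eta=\rho/(3N^3)$.
4. Give each point $x$ the key $\lfloor(x-x_{\min})/\eta\rfloor$, where $x_{\min}$ is the minimum of its group. Radix sort by group and then by key. Points that agree in both form a *block*. Replace each point by the mean of its block.

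### 3.3 The correctness and optimality of MOCC

We first establish the structure of optimal clusterings. We then show that the fencing is maintained and that an optimal cycle survives to the end.

**Lemma 1** (Monge property). *For $u'\le u\le v\le v'$, the quantity*
$$W=w(u',v')+w(u,v)-w(u',v)-w(u,v') \tag{1}$$
*is nonnegative, and it does not decrease when $u'$ decreases or $v'$ increases. If $u'<u<v<v'$ and $\mu$ is the mean of $x_{u+1},\dots,x_v$, then*
$$W\ge\frac{2(\mu-x_u)(x_{v+1}-\mu)}{v-u+2}. \tag{2}$$

*Proof.* First let $u'=u-1$ and $v'=v+1$. If $u=v$, then $W=(x_{u+1}-x_u)^2/2$. Otherwise put $m=v-u$, $\xi=\mu-x_u\ge0$ and $\zeta=x_{v+1}-\mu\ge0$. Expanding the four costs about $\mu$ gives
$$W=\frac{\xi^2+\zeta^2}{m+1}-\frac{(\xi-\zeta)^2}{m+2}\ge\frac{2\xi\zeta}{m+2}.$$
In general, $W$ is the telescoping sum of these unit quantities over all pairs $(i,j)$ with $u'<i\le u$ and $v\le j<v'$. ∎

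Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Applying Lemma 1 to each link shows that any two paths, or any two clusterings, satisfy
$$\operatorname{cost}(p\wedge p')+\operatorname{cost}(p\vee p')\le\operatorname{cost}(p)+\operatorname{cost}(p'). \tag{3}$$
The next lemma is the interlacing property of [3].

**Lemma 2.** *Some optimal clustering $b$ has $b_k\in V_k$ for all $k$.*

*Proof.* Index an optimal clustering $b$ so that $b_{-1}\le0\le b_0$. Then $b\wedge a$ contains border $0$, so it costs at least as much as $a$. By (3), $b'=b\vee a$ is optimal. Put $a^+_k=a_{k+1}$. Since $b'_{-1}\le0=a^+_{-1}$, the clustering $b'\vee a^+$ also contains border $0$. By (3) again, $b'\wedge a^+$ is optimal, and it lies between $a$ and $a^+$. ∎

Call $\lambda\ge0$ a *guaranteed gain* if every clustering has a cluster that one additional border splits with a saving of at least $\lambda$.

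**Lemma 3.** *The number $g^2/2$ and every $\lambda_t$ are guaranteed gains.*

*Proof.* Splitting a cluster of mean $\bar\mu$ into parts with sizes $m,m'$ and means $\mu,\mu'$ saves
$$m(\mu-\bar\mu)^2+m'(\mu'-\bar\mu)^2=\frac{mm'}{m+m'}(\mu'-\mu)^2. \tag{4}$$
One of the $K+1$ largest gaps is interior to a cluster, and splitting there saves at least $g^2/2$.

Now suppose $y=\lfloor n_\tau/(3K)\rfloor\ge1$. Some cluster meets at least $3y$ cells of level $\tau$. Its points in the first $y$ of these cells are at distance at least $yh_\tau$ from its points in the last $y$. One of these two sets therefore has its mean at distance at least $yh_\tau/2$ from the cluster mean. By (4), splitting that set off saves at least $y^3h_\tau^2/4$. ∎

**Lemma 4** (Separation). *Let $\lambda$ be a guaranteed gain and let $b$ be an optimal clustering.*

*(i) Every border of $b$ has gap at least $\frac12\sqrt{\lambda/N^3}$.*

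*(ii) If $(u,v)=(b_{k-1},b_k)$, $u'<u$ and $v'>v$, then the quantity (1) is at least $\lambda/N^2$.*

*Proof.* Add to $b$ a border that saves at least $\lambda$, and then remove $b_k$. The result again has $K$ clusters, so the removal costs at least $\lambda$. The cost of removing $b_k$ is (1) with $u=v=b_k$ and with $u',v'$ its neighboring borders. By the monotonicity in Lemma 1, removing $b_k$ from $b$ itself also costs at least $\lambda$.

Let the clusters on the two sides of $b_k$ have sizes $m,m'$ and means $\mu\le\mu'$. Since $m+m'\le N$, equation (4) gives
$$\mu'-\mu\ge d:=2\sqrt{\lambda/N}.$$
Let $x$ be the last point of the left cluster. If $m\ge2$, moving $x$ to the right cluster cannot lower the cost, so
$$\frac m{m-1}(x-\mu)^2\le\frac{m'}{m'+1}(\mu'-x)^2.$$
Hence $x-\mu\le(1-\frac1{2N})(\mu'-x)$, which also holds when $m=1$. It follows that
$$\mu'-x\ge\frac d2,\qquad\frac{\mu+\mu'}2-x\ge\frac{\mu'-x}{4N}\ge\frac d{8N}.$$
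The mirror inequalities hold for the first point of the right cluster. The gap is thus at least $d/(4N)$, which is (i). Both differences in the numerator of (2) are at least $d/2$, and its denominator is at most $2N$. So $W\ge d^2/(4N)$, which is (ii). ∎

**Lemma 5** (Rounding). *For all $i,j\in V_0$ and all $t$, some path from $i$ to $j$ has excess at most $\delta_t$ and has $p_1,\dots,p_{K-1}\in S_t$.*

*Proof.* Take a cheapest path. Give each cluster its mean as center, and give an empty cluster at border $p_k$ the center $x_{p_k}$. The centers are nondecreasing. Round each to the nearest multiple of $2h_t$, with ties going upward. This preserves their order. The path covers at most $2N$ points, so the sum of squared distances to the centers grows by at most $2Nh_t^2$.

For $1\le k<K$, the points $x_l$ with $a_k<l\le a_{k+1}$ belong to cluster $k$ or $k+1$, and only $p_k$ decides which. Move $p_k$ within $V_k$ so that exactly those points below the midpoint of the two rounded centers go to cluster $k$. This does not increase the sum. The midpoint is a multiple of $h_t$, so the new $p_k$ either separates two cells or is an end of $V_k$. Finally, replacing the centers by the new means does not increase the sum. ∎

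By (3), the matrix $M$ is Monge. Define the *defect* of a rectangle $[i,i']\times[j,j']$ as
$$M(i,j')+M(i',j)-M(i,j)-M(i',j').$$
Defects are nonnegative and add up when a rectangle is subdivided, so they are monotone under inclusion. The defect of $[i,j]\times[i,j]$ is $D(i,j)$.

**Lemma 6** (Brackets). *In a level-$t$ fencing, $B_r$ contains every path of excess at most $\delta_t$ from $i$ to $j$ whenever $i,j\in[s_r,s_{\min(r+4,q)}]$. Each border of each layer lies in at most ten brackets.*

*Proof.* Let $r\ge2$ and $c=c^{r-2}$, and write $s=s_{r-2}$. Let $p$ be a path from $i\ge s_r$ to $j\ge s_r$ with excess at most $\delta_t$. We claim that $c_k<p_k$ for all $k$.

Otherwise take the first $k$ with $p_k\le c_k$. Then $c_{k-1}<p_{k-1}\le p_k\le c_k$. By Lemma 1, exchanging the tails of the two paths from index $k$ onward does not increase their total cost. Therefore
$$M(s,j)+M(i,s)\le M(s,s)+M(i,j)+2\delta_t.$$
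So $[s,i]\times[s,j]$ has defect at most $2\delta_t$. It contains $[s,s_r]\times[s,s_r]$, which contradicts (F2). The mirror argument, using $D(s_{r+4},s_{r+6})>2\delta_t$, puts $p$ strictly below $c^{r+6}$ when that fence exists and $i,j\le s_{r+4}$.

Taking $p=c^r$ in the claim shows that $c^{r-2}_k<c^r_k$ for all $k$. Hence $B_r$ and $B_{r'}$ are disjoint in every layer when $r'-r$ is even and at least $10$. At most five brackets of each parity can therefore contain a given border of a layer. ∎

**Lemma 7** (Refinement). *Refine turns a level-$t$ fencing into a level-$(t+1)$ fencing, using $O(1)$ sweeps per old bracket.*

*Proof.* Put $\delta=\delta_{t+1}=\delta_t/4$. By Lemmas 5 and 6,
$$M(i,j)\le\widetilde M_r(i,j)\le M(i,j)+\delta\quad\text{for }i,j\in S_{t+1}\cap[s_r,s_{\min(r+4,q)}]. \tag{5}$$

Consider step 1 on $I=[s_r,s_{r+1}]$. In its first case, the points between the two posts lie in one level-$t$ cell, so at most one candidate is added. In its second case, (F1) gives $D(s_r,s_{r+1})\le24\delta$. Put $G(j)=M(s_r,j)-M(s_{r+1},j)$. For $j\le j'$ in $I$, the difference $G(j')-G(j)$ is the defect of $I\times[j,j']$. Thus $G$ is nondecreasing, its total increase is at most $24\delta$, and $D(j,j')\le G(j')-G(j)$.

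By (5), $|\widetilde G-G|\le\delta$. Each iteration therefore increases $G$ by more than $\delta$, and at most $48$ candidates are added. Two consecutive candidates are either adjacent in $S_{t+1}$, or $\widetilde G$ increases by at most $3\delta$ from the first to the second. In the latter event their $D$-value is at most $5\delta$. So consecutive candidates always satisfy (F1) at level $t+1$.

In step 2 we maintain the invariant that $[i,j]$ satisfies (F1) at level $t+1$ when $j$ is examined. Such an interval cannot contain three old posts, since it would then have an interior border of $S_{t+1}$ and $D(i,j)>8\delta$. Old posts are candidates, so $l\le s_{\min(r+3,q)}$. Hence (5) applies and $|\widetilde D_r(i,l)-D(i,l)|\le2\delta$. It also follows that each $B_r$ serves only $O(1)$ candidates.

If $j$ is discarded, then $D(i,l)\le6\delta$, and the invariant persists. If $j$ is kept, the invariant persists because $j$ and $l$ are consecutive candidates. In that event $D(i,l)>2\delta$, and the next kept candidate is at least $l$, which gives (F2). The invariant gives (F1) for all new intervals, including the last. Finally, (5) bounds the excess of each new fence by $\delta$. ∎

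**Lemma 8** (Planarization). *Let $b$ be an optimal clustering with $b_k\in V_k$ for all $k$. If Algorithm 1 calls Build-Ring on an interval $I$ containing $b_0$, then $b$ is a directed cycle of the ring.*

*Proof.* Write $I=[s,s']$. By (F1), $D(s,s')\le\Delta$. By Lemma 6, all cheapest paths with both ends in $I$ lie in the bracket, so the sweeps compute $\alpha$ and $\beta$ exactly. For $i,j\in I$, the sum $\alpha(i)+M(i,j)+\beta(j)$ is the defect of $[s,i]\times[j,s']$, which lies in $[0,\Delta]$. Every slack is therefore nonnegative, and every cheapest path has slack at most $\Delta$. In particular, all of $I$, all of $I+N$, and all borders of $b$ are live.

Fix $k$, write $e=e_k$, and put $(u^*,v^*)=(b_{k-1},b_k)$. The matrix $e$ is nonnegative and Monge, and $e(u^*,v^*)\le\Delta$. The stopping rule gives $\lambda_T/N^2>3\Delta$. The terms $F$ and $R$ cancel in (1), so Lemmas 3 and 4(ii) yield
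$$e(u,v)\ge\lambda_T/N^2-e(u^*,v^*)>2\Delta\qquad(u<u^*,\ v>v^*). \tag{6}$$
We show that the walk cannot pass row $u^*$ or column $v^*$ without visiting $(u^*,v^*)$.

Suppose it is at $(u,v^*)$ with $u<u^*$. Then $u$ is not the last row, and (6) gives $\sigma(u)\le v^*$ and rules out the third condition. The walk moves to the next row.

Suppose it is at $(u^*,v)$ with $v<v^*$. If $v^+\le\sigma(u^*)$, it moves to the next column. Otherwise $\sigma(u^*)<v^+\le v^*$. Since $v^+$ is live, some row $u'$ has $e(u',v^+)\le\Delta$. The Monge inequality and nonnegativity give
$$e(u^*,v^+)\le\begin{cases}e(u^*,v^*)+e(u',v^+)&\text{if }u'\ge u^*,\\ e(u^*,\sigma(u^*))+e(u',v^+)&\text{if }u'<u^*.\end{cases}$$
Both bounds are at most $2\Delta$, so the walk again moves to the next column. ∎

**Lemma 9.** *Solve-Ring returns a cycle that costs no more than any directed cycle of the ring.*

*Proof.* A simple directed cycle of the ring is a simple closed curve, so it winds at most once around the origin. Each arc advances the angle by $2\pi/K$. The cycle therefore winds exactly once and has $K$ arcs. Consequently it lies in some slab and contains a vertex of $Q$.

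In a small slab, let $c$ be a cheapest cycle through the median start, and let $p$ be a cycle with a larger start. Then $p\wedge c$ passes through the median, so by (3), $p\vee c$ costs no more than $p$. The same argument applies to smaller starts. Halving thus finds a cheapest cycle on the vertices of the slab.

In a large slab, divide a simple directed cycle at its vertices on $Q$. Each piece is a path in the slit slab between two copies of such vertices. If there is only one piece, its ends are distinct copies, because a closed curve in the slit plane cannot wind around the origin. The graph given to Floyd–Warshall thus has a nonempty closed walk of no greater weight. Conversely, each such walk expands to a nonempty closed walk of equal weight in the slab. That walk decomposes into simple cycles, and all weights are nonnegative. Hence the selected vertex lies on a lightest directed cycle of the slab, and the final sweep finds a cycle that is at least as cheap. ∎

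**Lemma 10.** *An optimal clustering of the output of Presort is an optimal clustering of its input.*

*Proof.* Only the case $\rho>0$ needs an argument. When a group of extent $\rho$ was retired, $K$ other active groups had extent at least $\rho$. These $K+1$ groups occupy disjoint ranges of ranks, and each has an interior gap of at least $\rho/N$. So $g\ge\rho/N$. By Lemmas 3 and 4(i), every border of an optimal clustering has gap at least $g/\sqrt{8N^3}>\eta$. Each block is a run of the sorted order with extent less than $\eta$, so no optimal clustering splits a block.

The $K+1$ gaps just found lie between blocks and remain positive after the replacement by means. By Lemmas 3 and 4(i), an optimal clustering of the new data has only positive gaps at its borders, so it does not split a block either. On clusterings that split no block, the old and new costs differ by a constant, namely the sum of squares within blocks. ∎

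**Theorem 1.** *MOCC returns an optimal clustering of sorted circular data. Preceded by Presort, it does so for unsorted data.*

*Proof.* Cutting at the $K$ largest gaps gives clusters of extent at most $Ng$, and hence a cost of at most $N^3g^2$. Suppose the largest gap $g_1$ exceeds $2N^2g$. By (4), every clustering that omits border $0$ then costs at least $g_1^2/2>N^3g^2$. So step 2 is correct.

Otherwise $g>0$ and
$$L\le Ng_1\le2N^3g. \tag{7}$$
The two initial fences cost at most $NL^2\le\delta_0$, and no border of $S_0$ lies strictly between $0$ and $a_1$. Step 3 thus creates a level-$0$ fencing, and Lemma 7 maintains a fencing at each level. The loop ends because $\lambda_t\ge g^2/2$ and $\delta_t\to0$.

Let $b$ be the optimal clustering of Lemma 2. The stopping rule says that $36N^3h_T^2<\lambda_T$. By Lemma 4(i), the gap of $b_0$ exceeds $h_T$, so $b_0\in S_T$. If $b_0$ is a post, step 5 finds a cycle of cost at most $\operatorname{cost}(b)$, by Lemma 6. If it is not a post, step 6 finds such a cycle, by Lemmas 8 and 9.

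The returned cycle has no empty cluster. Otherwise, since $g>0$, we could split one of its clusters at a positive gap and continue splitting until there are $K$ clusters. This would give a clustering cheaper than $b$. The returned cycle is therefore an optimal clustering. Lemma 10 covers unsorted data. ∎

### 3.4 The asymptotic runtime of MOCC

There may be about $\log N$ levels. The stopping rule ensures that all but the last $O(\log K)$ of them have few occupied cells.

**Lemma 11.** *If Algorithm 1 reaches step 4, then*
$$\sum_{t=0}^T\Bigl(K+n_t\bigl(1+\ln(N/n_t)\bigr)\Bigr)=O(N\log K).$$

*Proof.* From (7) and $\lambda_t\ge g^2/2$ we get $T=O(\log N)$. Every term of the sum is $O(N)$, which settles the case $K\ge\sqrt N$.

Let $K<\sqrt N$, and write $t=T-1-j$ with $j\ge0$. The loop did not stop at level $T-1$, so
$$\lfloor n_t/(3K)\rfloor^3h_t^2/4\le\lambda_{T-1}\le36N^3h_{T-1}^2=36N^34^{-j}h_t^2.$$
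It follows that
$$n_t\le3K+18KN\,4^{-j/3}.$$
Since $n(1+\ln(N/n))\le2\sqrt{nN}$ for $1\le n\le N$, the term of level $t$ is
$$O\bigl(\sqrt{KN}+N\sqrt K\,2^{-j/3}\bigr).$$
The levels with $j\ge\frac32\log_2K$ contribute $O(N^{3/4}\log N+N)=O(N)$ in total. Each of the other $O(\log K)$ levels contributes $O(N)$. ∎

**Theorem 2.** *For $2\le K\le N$, an optimal $K$-clustering of $N$ sorted, unweighted points on a circle can be found deterministically in $O(N\log K)$ time with unit-cost real arithmetic and comparisons. The same bound holds for unsorted points if the floor of a real number in $[0,3N^3]$ can also be computed in constant time.*

*Proof.* By Theorem 1, it suffices to bound the runtime. Steps 1–3 of Algorithm 1 take $O(N\log K)$ time by Fact 2.

*Refinement.* One binary search in each occupied level-$t$ cell gives the cells of level $t+1$. By concavity of the logarithm, these searches take $O(n_t(1+\ln(N/n_t)))$ time. We merge in the anchor borders and record the rank of every border of $S_{t+1}$ in an array. Fence borders belong to $S_{t+1}$, so each layer of each bracket is then located in constant time. The layers contain $O(n_{t+1}+K)$ borders of $S_{t+1}$ altogether. By Lemmas 6 and 7, Refine takes $O(n_{t+1}+K)$ time. Lemma 11 now bounds step 4 by $O(N\log K)$.

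*Rings.* The final brackets have total size $O(N)$ by Lemma 6. Step 5 and all calls to Build-Ring thus take $O(N)$ time, and the rings have total size $O(N)$. Each ring vertex lies in at most two slabs. It suffices to show that a slab with $n$ vertices takes $O(n\log K)$ time.

If $n<K^3$, halving has at most $n/K$ starts and recursion depth $O(\log K)$. At any one depth, the subproblems overlap only along their bounding cycles. Their total size is therefore $O(n+K\cdot n/K)=O(n)$.

Now let $n\ge K^3$. The vertices of $Q$ have distinct depths, so the slab contains at most $2K$ of them. Their at most $4K$ copies lie along the slit. Join consecutive copies by arcs of prohibitive weight to form a cycle that encloses the slit slab, and discard the components not attached to it. The outer face then has at most $4K$ vertices. By Fact 3, all distances between copies take $O(n\log K+K^2\log K)$ time. Floyd–Warshall takes $O(K^3)=O(n)$ time, and the last sweep takes $O(n)$.

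*Unsorted input.* Step 1 of Presort takes $O(N\log K)$ time by recursive selection. Active groups always have size $\lfloor z\rfloor$ or $\lceil z\rceil$, so a round of step 2 takes $O(Kz)$ time. These times sum to $O(N)$. There are at most $N$ groups, and the keys are integers in $[0,3N^3]$, so radix sort takes $O(N)$ time. ∎

## 4 Results

Table 1 compares the worst-case bounds for $2\le K\le N/2$. Our results are theoretical, and we report no experiments.

**Table 1: Deterministic bounds for exact circular clustering.**

| Method | Sorted input | Unsorted input |
|---|---|---|
| FOCC [1] | $O(KN\log^2N)$ | $O(KN\log^2N)$ |
| Matrix search and halving [3], [4], [5] | $O(KN+N\log N)$ | $O(KN+N\log N)$ |
| Chi–Lian and halving [2], [3], [4] | $O(N\log N)$ | $O(N\log N)$ |
| MOCC (Theorem 2) | $O(N\log K)$ | $O(N\log K)$, using the floor |

On sorted data, the circle now has the same bound as Fact 2 gives for the line, over the whole range of $K$.

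**Corollary 1.** *For $1\le K\le N$, sorted unweighted circular data can be clustered optimally in $O(N\log(\kappa+2))$ time with unit-cost real arithmetic, where $\kappa=\min(K-1,N-K)$.*

*Proof.* For $K=1$, evaluate $w(i,i+N)$ at all $N$ borders. The case $K=N$ is trivial, and Theorem 2 covers $2\le K\le N/2$. For $N/2<K<N$, run steps 1 and 2 of Algorithm 1. If they do not finish, note that some anchor cluster is a single point, so some layer has only two borders. Two sweeps from that layer find a cheapest cycle. It is an optimal clustering by Lemma 2 and the last paragraph of the proof of Theorem 1. ∎

Presorting also removes the cost of a full sort on the line.

**Corollary 2.** *With unit-cost real arithmetic and the floor operation of Theorem 2, exact $K$-means for $N$ unsorted, unweighted reals takes $O(N\log K)$ time for $2\le K\le N$.*

*Proof.* We may assume that the data have extent $E>0$. Place them on a circle of circumference $(2N+1)E$. A clustering that omits the wraparound border costs at least $2N^2E^2$ by (4). One that uses it costs at most $NE^2$. Every circular optimum is therefore an optimum on the line. ∎

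## 5 Discussion

Angular, periodic, and looped data reduce to circular data as described in [1], so Theorem 2 applies to them. For genomic positions, which are integers, the floor in Presort is an integer division.

The proof uses more than the Monge property. Lemmas 3–5 depend on squared distances and unit weights, and we make no claim for arbitrary weights or general cyclic Monge costs. MOCC finds one global optimum. Unlike FOCC, it does not compute the best clustering for every starting position. The bounds count arithmetic operations and do not address bit complexity or floating-point error.

For $K=N^{\Omega(1)}$, Theorem 2 matches the earlier $O(N\log N)$ bound without improving it. We prove no lower bound, and we do not know whether sorted circular data can be clustered in $O(N)$ time for every $K$.

## 6 Conclusions

With unit-cost arithmetic, optimal circular clustering of unweighted points takes $O(N\log K)$ time on sorted data, and also on unsorted data when a bounded floor operation is available. The unknown starting position thus adds only a constant factor to the bound of Chi and Lian for the line. For any fixed number of clusters, the runtime is linear in the number of points.
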